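\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\co}{\operatorname{co}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A short stability proof for ellipsoidal tube NMPC with a last-solution fallback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of constraint satisfaction, the average cost bound and input-to-state practical stability for the robust adaptive nonlinear Model Predictive Control (NMPC) algorithm of Buerger and Cannon. As in their work, the disturbance bound is nonzero and the initial problem is feasible. We take the fallback after an exhausted line search to retain the last solution found. The proof does not use recursive feasibility: the rule for choosing the terminal horizon already makes an ellipsoid invariant, and a scalar recursion then bounds the state. The stability gains hold for fixed problem data. They cannot in general be made independent of the disturbance size, but they can if one further cost constraint is imposed and is initially feasible. We also show that the original recursive feasibility statement fails as printed, and prove a version with additional hypotheses and a larger cost allowance.
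\end{abstract}

\begin{IEEEkeywords}
nonlinear model predictive control, ellipsoidal tubes, adaptive control, input-to-state practical stability
\end{IEEEkeywords}

\section{Introduction}
Tube Model Predictive Control (MPC) handles uncertainty by optimizing a sequence of sets that contains every possible future state~\cite{Kou16}. Stability is usually proved by shifting the previous solution and appending a terminal step. This is delicate when the model is repeatedly linearized~\cite{Can11}, since the online problem then changes with the linearization trajectory.

Buerger and Cannon~\cite{BC26}, extending~\cite{BC25}, give a robust adaptive algorithm of this kind with ellipsoidal tubes. Their closed loop results are constraint satisfaction with an average cost bound~\cite[Thm.~2]{BC26} and input-to-state practical stability (ISpS)~\cite[Thm.~3]{BC26}. Their argument propagates the tube beyond the horizon, establishes invariance of a set of tube parameters and a terminal cost decrease, and compares the terminal and linearized tube dynamics~\cite[Lems.~3--6]{BC26}. It then deduces recursive feasibility~\cite[Thm.~1]{BC26}, and finally appeals to continuity of the optimal cost and a Lyapunov theorem from~\cite{Lim09}.

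Other controllers tolerate an infeasible online problem by continuing with their last solution. This idea provides safety in~\cite{Wab18,Kol19}. The principle that a cost decrease can replace optimality is that of suboptimal MPC~\cite{Sco99,All17}. The closest analysis to ours is by Steffen and Cannon~\cite{Ste26}, who combine a cost constraint with a shrinking horizon for a controller with multi-step predictors. They assume an invariant terminal set and obtain ISpS from~\cite{Lim09}.

This note uses these ideas to prove \cite[Thms.~2 and~3]{BC26} without any of the intermediate steps listed above. The new observation is that the terminal horizon condition of~\cite{BC26} forces an ellipsoid in the state space to be robustly invariant. One feasible point therefore certifies the entire future, and ISpS follows from a scalar recursion. We add no assumption on the plant and retain the constant in the average cost bound. Neither optimality nor any property of the line search is needed.

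Two points of interpretation should be stated at the outset. First, we take an exhausted line search to restore the last solution, whereas the pseudocode of~\cite{BC26} restores only its linearization point, which can be unsafe (Remark~\ref{rem:alg}). This makes no difference when every input comes from a solved problem, the case analysed in~\cite{BC26}. Second, the comparison functions in the ISpS bound may depend on the problem data. The stronger claim that they are independent of the disturbance size is false, and we recover it only after adding a constraint.

Sections~\ref{sec:problem} and~\ref{sec:opt} define the controller. The proof occupies Sections~\ref{sec:bounds} and~\ref{sec:stability}. Section~\ref{sec:feas} gives a corrected recursive feasibility result, Section~\ref{sec:examples} contains counterexamples, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} We write $\|x\|_V=(x^\top Vx)^{1/2}$ and $\E(\beta)=\{x:\|x\|_V\le\beta\}$. For a matrix, $\|\cdot\|_V$ is the induced norm. The convex hull is denoted $\co$.

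\section{Control problem and offline design}\label{sec:problem}
The setting is that of~\cite{BC26}. The plant is
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t,u_t,\theta)+w_t,\qquad f=f_0+\textstyle\sum_i\theta_if_i ,
\end{equation}
where each $f_i(x,u)$ is differentiable, Lipschitz on $\X\times\U$ and zero at the origin. The state set $\X$ is a polyhedron, possibly unbounded. The input set $\U$, the parameter set $\Theta_0$ and the disturbance set $\W=\co\{w^{(m)}\}$ are bounded polytopes. An estimator supplies sets with $\theta\in\Theta_t\subseteq\Theta_0$. The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$, and $\ell_t=\ell(x_t,u_t)$.

On a polytope $\hat\X\times\hat\U$ containing the origin, and for $\theta\in\Theta_0$, the Jacobian of $f$ lies in $\co\{[\hat A^{(j)}\ \hat B^{(j)}]\}$, so that
\begin{equation}\label{eq:ldi}
f(x,u,\theta)\in\co\{\hat A^{(j)}x+\hat B^{(j)}u\}.
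\end{equation}
Let $\hat\Phi^{(j)}=\hat A^{(j)}+\hat B^{(j)}K$ and $\hat Q=Q+K^\top RK$. The offline design chooses $K$ and $V\succ0$ to minimize $\sigma\ge0$ subject to
\begin{equation}\label{eq:lmi}
\|\hat\Phi^{(j)}x+\xi w^{(m)}\|_V^2\le\|x\|_V^2-\|x\|_{\hat Q}^2+\xi^2\sigma^2
\end{equation}
for all $j,m,x$ and $\xi\in\mathbb{R}$. This is the matrix inequality \cite[(22)]{BC26}, after taking the Schur complement of its last three diagonal blocks and evaluating at $(Vx,\xi)$. It implies $\hat Q\preceq V$. Let $\kappa\in[0,1)$ be the least number with $V-\hat Q\preceq\kappa^2V$; thus $\kappa^2$ is the $\hat\lambda$ of~\cite{BC26}.

The algorithm uses $\Psi^{(m)}=(V^{-1}-\sigma^{-2}w^{(m)}w^{(m)\top})^{-1}$. In view of~\eqref{eq:lmi}, it is defined only when $\|w^{(m)}\|_V<\sigma$ for all $m$, which we therefore assume. In particular $\sigma>0$, and minimality of $\sigma$ gives $d_\W=\max_{w\in\W}\|w\|>0$. For $w=w^{(m)}$, the Sherman--Morrison formula gives
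\begin{align}
\|y\|_{\Psi^{(m)}}^2&=\|y\|_V^2+\frac{(y^\top Vw)^2}{\sigma^2-\|w\|_V^2}\nonumber\\
&=\max_{\xi\in\mathbb{R}}\bigl(\|y+\xi w\|_V^2-\xi^2\sigma^2\bigr).\label{eq:psi}
\end{align}

Let $\hat\rho$ be the largest radius with $\E(\hat\rho)\subseteq\X\cap\hat\X$ and $K\E(\hat\rho)\subseteq\U\cap\hat\U$. Let $d_\Theta$ be the 1-norm diameter of $\Theta_0$, let $d_{\hat\Phi}=\max_{i,j}\|\hat\Phi^{(i)}-\hat\Phi^{(j)}\|_V$, and let $L>0$ be a Lipschitz constant in $\|\cdot\|_V$ for the maps $f_i(x,Kx)$ on $\{x\in\hat\X:Kx\in\hat\U\}$. Finally, define\footnote{A different value of $\gamma$, which is at least 2, is listed in \cite[Alg.~2]{BC26}. Sections~\ref{sec:bounds} and~\ref{sec:stability} use only $\gamma\ge1$ and cover both choices.}
\[
\gamma=(1-\kappa)^{-\frac12},\qquad
\bar\sigma=\gamma\sigma+\gamma\hat\rho(d_{\hat\Phi}+d_\Theta L).
\]

\section{Online optimization and control law}\label{sec:opt}
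Write $f_K(x,v,\theta)=f(x,Kx+v,\theta)$. An instance of the online problem is built on a nominal trajectory $x^0_{k+1}=f_K(x^0_k,v^0_k,\theta^0)$, $0\le k<N$, with $\theta^0\in\Theta_0$ and Jacobians $\Phi_k,B_k$. Its error bounds $C_k^{(j)},D_k^{(j)},\delta_k^{(q)}$ satisfy
\begin{multline}\label{eq:error}
f_K(x^0_k+s,v^0_k+v,\theta)-x^0_{k+1}-\Phi_ks-B_kv\\
\in\co\{C_k^{(j)}s+D_k^{(j)}v+\delta_k^{(q)}\}
\end{multline}
for $\theta\in\Theta_t$ and $(s,v)\in\mathcal S\times\mathcal V$. Here $\mathcal S$ and $\mathcal V$ contain the origin and $\mathcal S$ is bounded. The scalar $\lambda_k$ is the least for which $\|(\Phi_k+C_k^{(j)})e\|_{\Psi^{(m)}}^2\le\lambda_k\|e\|_V^2$ for all $e,j,m$. By~\eqref{eq:psi}, it is equivalently the least for which, for all $e,\xi,j,m$,
\begin{equation}\label{eq:lambda}
\|(\Phi_k+C_k^{(j)})e+\xi w^{(m)}\|_V^2\le\lambda_k\|e\|_V^2+\xi^2\sigma^2 .
\end{equation}

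The decision variables are $v_k,z_k,\beta_k$. Put $\bar x_k=x^0_k+z_k$ and $\bar v_k=v^0_k+v_k$. The terminal conditions involve
\[
a=\|x^0_N\|_V,\qquad r=\|z_N\|_V,\qquad d=d_{\hat\Phi}r+d_\Theta La ,
\]
the function $\phi(\beta)=(\kappa^2\beta^2+\sigma^2)^{1/2}$, and, for $k\ge0$,
\begin{equation}\label{eq:tail}
\begin{aligned}
\beta_{N+k+1}&=\phi(\beta_{N+k})+\kappa^kd,\\
p_k&=\beta_{N+k}+\kappa^k(a+r).
\end{aligned}
\end{equation}
The terminal horizon $\hat N\ge1$ satisfies \cite[(31)]{BC26}, so that, for the given $a$ and all $r,\beta_N\ge0$,
\begin{equation}\label{eq:horizon}
\max_{k\le\hat N}p_k\le\hat\rho\quad\Longrightarrow\quad p_{\hat N+1}\le\hat\rho .
\end{equation}
The values of $\hat N$ have a common upper bound (Remark~\ref{rem:horizon}). The predicted cost is $J=\sum_{k=0}^Nl_k^2$, where
\begin{align*}
l_k&=\ell(\bar x_k,K\bar x_k+\bar v_k)^{\frac12}+\beta_k\|\hat Q^{\frac12}V^{-\frac12}\|,\quad k<N,\\
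l_N&=\bigl(p_0^2+\dots+p_{\hat N-1}^2+\gamma^2p_{\hat N}^2\bigr)^{\frac12}.
\end{align*}
At time $t$, $J$ is minimized subject to, for all $k<N$ and all $j,q$,
\begin{equation}\label{eq:mpc}
\begin{aligned}
&z_{k+1}=\Phi_kz_k+B_kv_k,\\
&\beta_{k+1}\ge(\lambda_k\beta_k^2+\sigma^2)^{\frac12}+\|C_k^{(j)}z_k+D_k^{(j)}v_k+\delta_k^{(q)}\|_V,\\
&\bar x_k+\E(\beta_k)\subseteq\X,\quad K\bigl(\bar x_k+\E(\beta_k)\bigr)+\bar v_k\subseteq\U,\\
&z_k+\E(\beta_k)\subseteq\mathcal S,\quad v_k\in\mathcal V,\\
&\beta_0\ge\|x_t-\bar x_0\|_V,\quad p_0,\dots,p_{\hat N}\le\hat\rho .
\end{aligned}
\end{equation}
Together with the cost constraint below, this is \cite[(19)]{BC26} with its auxiliary variables at their least values, as they are at an optimum.\footnote{In~\cite{BC26}, $\mathcal V$ constrains $v_k$ in Section~III and $v^0_k+v_k$ in (19). Either convention may be used, provided \eqref{eq:error} holds for the perturbations it admits.}

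We analyse the following control law. At $t=0$ a feasible point of~\eqref{eq:mpc} is \emph{accepted}. At $t>0$ the controller may accept any feasible point of any instance, provided that
\begin{equation}\label{eq:accept}
J\le J_{t-1}-\ell_{t-1}+\bar\sigma^2 .
\end{equation}
If the latest acceptance occurred $k\ge0$ steps before time $t$, that point determines
\begin{equation}\label{eq:law}
(u_t,J_t)=\begin{cases}
\bigl(Kx_t+\bar v_k,\ \sum_{i=k}^Nl_i^2\bigr)&k<N,\\[2pt]
\bigl(Kx_t,\ \|x_t\|_V^2\bigr)&k\ge N.
\end{cases}
\end{equation}
We call $k$ the \emph{age} at time $t$.

\begin{remark}\label{rem:alg}
The first iteration of \cite[Alg.~1]{BC26} imposes~\eqref{eq:accept} with
\begin{equation}\label{eq:sigmahat}
\hat\sigma=\gamma\sigma+\gamma\kappa^{\hat N}(d_{\hat\Phi}\hat\rho+d_\Theta La)
\end{equation}
in place of $\bar\sigma$, and later iterations may not increase $J$. Feasibility gives $a\le\hat\rho$ and hence $\hat\sigma\le\bar\sigma$. An input obtained from a solved instance is therefore~\eqref{eq:law} with age zero, and the proofs in~\cite{BC26} treat every input as being of this kind. When the line search is exhausted, however, the pseudocode restores the previous nominal input and sets the optimized correction to zero. We keep the correction, as in~\eqref{eq:law}. Discarding it can violate the input constraint (Example~\ref{ex:scalar}).
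\end{remark}

\begin{remark}\label{rem:horizon}
In \cite[Alg.~2]{BC26}, $\hat N$ is increased from a preset value until the test \cite[(32)]{BC26} is passed. Maximizing out its last variable reduces this test to $\kappa^{\hat N}\max d\le\Delta$, where $\Delta=(1-\kappa)\hat\rho-\sigma$ and $d\le\hat\rho(d_{\hat\Phi}+d_\Theta L)$ is maximized subject to the terminal constraints. Initial feasibility gives $\Delta\ge0$. If $\Delta>0$ or $\kappa=0$, the test is passed beyond a threshold independent of $a$. Otherwise it reads $\max d=0$, and $\phi(\hat\rho)<\hat\rho$. Since $p_0,p_k\le\hat\rho$ imply $p_{k+1}\le\phi(\hat\rho)+\kappa^k(\hat\rho+d)$, the constraints beyond such a threshold are then redundant, and the outcome no longer changes. In both cases the values returned are bounded.
\end{remark}

\section{Tube and terminal set bounds}\label{sec:bounds}
The first lemma is the tube argument of \cite[Sec.~IV]{BC26}.

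\begin{lemma}\label{lem:tube}
Given a feasible point of~\eqref{eq:mpc}, let $y_0=x_t$ and $y_{k+1}\in f_K(y_k,\bar v_k,\theta)+\W$. Then, for $k<N$, we have $(y_k,Ky_k+\bar v_k)\in\X\times\U$ and
\begin{equation}\label{eq:stage}
l_k-2\beta_k\le\ell(y_k,Ky_k+\bar v_k)^{\frac12}\le l_k .
\end{equation}
Moreover $\|y_N\|_V\le\min\{\hat\rho,l_N\}$.
\end{lemma}

\begin{proof}
Let $e_k=y_k-\bar x_k$, so that $\|e_0\|_V\le\beta_0$. If $\|e_k\|_V\le\beta_k$, then $z_k+e_k\in\mathcal S$, and by~\eqref{eq:error} $e_{k+1}$ is a convex combination of the vectors
\[
\bigl[(\Phi_k+C_k^{(j)})e_k+w^{(m)}\bigr]+\bigl[C_k^{(j)}z_k+D_k^{(j)}v_k+\delta_k^{(q)}\bigr].
\]
These lie in $\E(\beta_{k+1})$ by \eqref{eq:lambda} and~\eqref{eq:mpc}. Hence $\|e_k\|_V\le\beta_k$ for all $k\le N$, and the state and input constraints follow. The triangle inequality for the norm $\ell^{1/2}$ gives~\eqref{eq:stage}, because $\|e_k\|_{\hat Q}\le\beta_k\|\hat Q^{1/2}V^{-1/2}\|\le\beta_k$. Finally $\|y_N\|_V\le p_0\le\min\{\hat\rho,l_N\}$.
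\end{proof}

The next lemma removes the need for a tube beyond step $N$.

\begin{lemma}\label{lem:invariant}
Suppose that some instance of~\eqref{eq:mpc} is feasible. If $x\in\E(\hat\rho)$ and $x^+\in f(x,Kx,\theta)+\W$, then
\begin{equation}\label{eq:invariant}
\|x^+\|_V^2\le\|x\|_V^2-\ell(x,Kx)+\sigma^2\le\hat\rho^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:ldi}, \eqref{eq:lmi} and convexity. The middle expression is at most $\phi(\hat\rho)^2$, so it suffices to show $\phi(\hat\rho)\le\hat\rho$. Since $\phi$ is $\kappa$-Lipschitz, \eqref{eq:tail} gives $\phi(p_k)\le p_{k+1}$ for any $r,\beta_N\ge0$. Start from a feasible pair $(r,\beta_N)$ and increase $\beta_N$ until $\max_{k\le\hat N}p_k=\hat\rho$. Let $k$ attain this maximum. Then $\phi(\hat\rho)\le p_{k+1}\le\hat\rho$, where the last step uses~\eqref{eq:horizon} if $k=\hat N$.
\end{proof}

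\begin{lemma}\label{lem:growth}
There is a constant $c>1$, depending only on the problem data, such that $V\preceq cQ$ and every feasible point of every instance of~\eqref{eq:mpc} satisfies
\begin{equation}\label{eq:growth}
J\le c\,(\|x_t\|_Q^2+\sigma^2).
\end{equation}
\end{lemma}

\begin{proof}
Take any trajectory in Lemma~\ref{lem:tube}. The $f_i$ are Lipschitz and $\U,\W,\Theta_0$ are bounded, so $\|y_k\|\le c_1(1+\|x_t\|)$ for $k<N$ and a constant $c_1$. The radii $\beta_k$, $k<N$, are bounded because $\mathcal S$ is bounded, and $l_N^2\le(\hat N+\gamma^2)\hat\rho^2$. Thus \eqref{eq:stage} gives $J\le c_2(1+\|x_t\|^2)$ for a constant $c_2$. As $Q\succ0$ and $\sigma>0$, any sufficiently large $c$ will do.
\end{proof}

\section{Constraint satisfaction and stability}\label{sec:stability}
We now prove the conclusions of \cite[Thms.~2 and~3]{BC26}. The assumptions of Sections~\ref{sec:problem} and~\ref{sec:opt}, including $\sigma>0$, are in force throughout.

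\begin{theorem}\label{thm:cost}
If \eqref{eq:mpc} is feasible at $t=0$, then the system~\eqref{eq:system} with the control law~\eqref{eq:law} satisfies $(x_t,u_t)\in\X\times\U$ for all $t\ge0$, and
\begin{equation}\label{eq:average}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\ell_t\le\bar\sigma^2 .
\end{equation}
\end{theorem}

\begin{proof}
At ages below $N$ the constraints hold by Lemma~\ref{lem:tube}. At age $N$ the state lies in $\E(\hat\rho)$, and by Lemma~\ref{lem:invariant} it stays there until the next acceptance. On that set the constraints hold by the definition of $\hat\rho$. We claim that
\begin{equation}\label{eq:decrease}
\ell_t\le J_t,\qquad J_{t+1}\le J_t-\ell_t+\bar\sigma^2 .
\end{equation}
Let $k$ be the age at time $t$. The first inequality follows from~\eqref{eq:stage} if $k<N$, and from $\hat Q\preceq V$ otherwise. The second is~\eqref{eq:accept} if a point is accepted at time $t+1$. If none is accepted and $k<N$, Lemma~\ref{lem:tube} gives $J_{t+1}\le J_t-l_k^2\le J_t-\ell_t$. If none is accepted and $k\ge N$, we use \eqref{eq:invariant} and $\sigma\le\bar\sigma$. Summing~\eqref{eq:decrease} yields $\sum_{t<T}\ell_t\le J_0+T\bar\sigma^2$.
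\end{proof}

\begin{theorem}\label{thm:isps}
Under the conditions of Theorem~\ref{thm:cost}, with $c$ as in Lemma~\ref{lem:growth} and $\mu=1-1/c$, we have for all $t\ge0$
\begin{equation}\label{eq:explicit}
\ell_t\le c\,\mu^{\lfloor t/N\rfloor}\|x_0\|_Q^2+c(N+1)\bar\sigma^2 .
\end{equation}
Hence there are a $\mathcal{KL}$-function $\alpha_1$ and $\mathcal K$-functions $\alpha_2,\alpha_3,\alpha_4$ such that
\begin{equation}\label{eq:isps}
\|x_t\|\le\alpha_1(\|x_0\|,t)+\alpha_2(d_\W)+\alpha_3(d_\Theta)+\alpha_4(d_{\hat\Phi}).
\end{equation}
These functions depend on the problem data, but not on $x_0$, $\theta$, the disturbance sequence, the parameter estimates or the nominal trajectories.
\end{theorem}

\begin{proof}
If the age at time $t$ is zero or at least $N$, Lemma~\ref{lem:growth} gives $J_t\le c(\ell_t+\sigma^2)$, so that $J_{t+1}\le\mu J_t+2\bar\sigma^2$ by~\eqref{eq:decrease}. Any $N$ consecutive times include such a time, and at the others $J_{t+1}\le J_t+\bar\sigma^2$. Therefore
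\[
J_{t+N}\le\mu J_t+(N+1)\bar\sigma^2 .
\]
With $b=c(N+1)\bar\sigma^2$, this reads $J_{t+N}-b\le\mu(J_t-b)$. For $t<N$ we have $J_t\le J_0+(N-1)\bar\sigma^2\le c\|x_0\|_Q^2+b$. Iterating and using $\ell_t\le J_t$ proves~\eqref{eq:explicit}.

Let $\underline q,\bar q$ be the extreme eigenvalues of $Q$, and let $g=\gamma(c(N+1)/\underline q)^{1/2}$. Taking square roots gives~\eqref{eq:isps} with
\begin{gather*}
\alpha_1(s,t)=(c\bar q/\underline q)^{\frac12}\mu^{(t/N-1)/2}s,\qquad\alpha_2(s)=g(\sigma/d_\W)s,\\
\alpha_3(s)=g\hat\rho Ls,\qquad\alpha_4(s)=g\hat\rho s.\qedhere
\end{gather*}
\end{proof}

For fixed data and bounded $\X$, the mere existence of functions satisfying~\eqref{eq:isps} already follows from $x_t\in\X$. The bound~\eqref{eq:explicit} also covers unbounded $\X$, and it identifies the constant that governs the gains. This constant can grow without bound as $\W$ shrinks, and Example~\ref{ex:scalar} shows that no proof can avoid such a dependence. As in suboptimal MPC~\cite{Sco99,All17}, the remedy is to enforce a state-dependent bound.

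\begin{corollary}\label{cor:uniform}
Choose any $c>1$ with $V\preceq cQ$, and add \eqref{eq:growth} to~\eqref{eq:mpc} as a constraint. If the resulting problem is feasible at $t=0$, then \eqref{eq:explicit} and \eqref{eq:isps} hold with this $c$. The functions $\alpha_i$ are then unchanged when $\W$ is scaled by a positive factor with $V$ and $K$ held fixed.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:isps} uses~\eqref{eq:growth} only at accepted points. As noted in~\cite{BC26}, scaling $\W$ scales the minimal $\sigma$ in~\eqref{eq:lmi} by the same factor, so $\sigma/d_\W$ is unchanged.
\end{proof}

\section{Recursive feasibility}\label{sec:feas}
Although it was not needed above, we record what can be said about \cite[Thm.~1]{BC26}. That theorem asserts that the online problem, including its cost constraint, remains feasible on the previous nominal trajectory. Within one time step this is immediate, since the instance is repeated. Across time steps it can fail, either through the constraint involving $\mathcal S$ (Example~\ref{ex:scalar}) or because $\hat\sigma$ is too small (Example~\ref{ex:plane}). The shifting argument of~\cite{BC26} gives the following version. Condition~\eqref{eq:compatible} is what the proof of \cite[Lem.~6]{BC26} uses.

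\begin{proposition}\label{prop:feas}
Let a point be accepted at time $t$, and let $\hat\sigma$ be given by~\eqref{eq:sigmahat} for its instance. Form an instance at time $t+1$ by shifting the nominal trajectory and appending $v^0_N=0$, keeping $\theta^0$, $\hat N$ and the error bounds of the retained stages. Suppose that $\E(\hat\rho)\subseteq\mathcal S$ and that, for all $j,q$,
\begin{equation}\label{eq:compatible}
\Phi_N+C_N^{(j)}\in\co\{\hat\Phi^{(i)}\},\qquad\|\delta_N^{(q)}\|_V\le d_\Theta La .
\end{equation}
Then the new instance has a feasible point with cost at most $J_t-\ell_t+\gamma^2\hat\sigma^2$.
\end{proposition}

\begin{proof}
Shift the accepted point, and append $v_N=0$, $z_{N+1}=\Phi_Nz_N$ and $\beta_{N+1}=\phi(\beta_N)+d$. The initial constraint holds since $\|e_1\|_V\le\beta_1$ in the proof of Lemma~\ref{lem:tube}. The new stage satisfies the set constraints because $p_0\le\hat\rho$, and it costs at most $p_0^2$ because $\hat Q\preceq V$. As $a\le\hat\rho$, we have $\Phi_N\in\co\{\hat\Phi^{(i)}\}$. Thus \eqref{eq:lmi}, \eqref{eq:lambda} and \eqref{eq:compatible} give $\lambda_N\le\kappa^2$ and $\|C_N^{(j)}z_N+\delta_N^{(q)}\|_V\le d$, so the new tube constraint holds.

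By \eqref{eq:ldi} and~\eqref{eq:lmi}, the new values of $a$ and $r$ are at most $\kappa a$ and $\kappa r$. Induction in~\eqref{eq:tail} shows that each new $p_k$ is at most the old $p_{k+1}$, so the terminal constraints follow from~\eqref{eq:horizon}. Since $\gamma^2-1=\kappa\gamma^2$, the new cost is at most
\[
J_t-l_0^2+\gamma^2\bigl(p_{\hat N+1}^2-\kappa p_{\hat N}^2\bigr).
\]
Finally $l_0^2\ge\ell_t$, and $\phi(\beta)\le\kappa\beta+\sigma$ gives $p_{\hat N+1}\le\kappa p_{\hat N}+(1-\kappa)\gamma\hat\sigma$. By convexity, $p_{\hat N+1}^2\le\kappa p_{\hat N}^2+\hat\sigma^2$.
\end{proof}

\section{Counterexamples}\label{sec:examples}
Both examples have known linear dynamics, so $d_\Theta=d_{\hat\Phi}=0$. We take $N=\hat N=1$ and, unless stated otherwise, zero error bounds. To check that $\sigma$ is minimal, note that by~\eqref{eq:lmi}, $\sigma^2$ is at least the stage cost at a closed loop equilibrium with constant disturbance $w^{(m)}$.

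\begin{example}\label{ex:scalar}
Let $f=\frac{11}{12}x+u$, $Q=1$, $R=18$, $\X=\hat\X=[-3,3]$, $\U=\hat\U=\mathcal S=\mathcal V=[-2,2]$ and $\W=[-\epsilon,\epsilon]$, with $\epsilon>0$ small. The choice $K=-\frac23$, $V=12$, $\sigma=4\epsilon$ reduces \eqref{eq:lmi} to $(\frac32x\mp2\xi\epsilon)^2\ge0$. It is optimal, because $x/12-u=\epsilon$ implies $x^2+18u^2\ge16\epsilon^2$. Here $\kappa=\frac12$, $\lambda_0=\frac14$, $\gamma^2=2$ and $\hat\rho=3\sqrt{12}$.

(i) \emph{The gains cannot be uniform in $\epsilon$.} Take $x_0=x^0_0=0$ and the initial guess $v^0_0=1$. Every feasible point has $z_1=z_0/4+v_0$ and $\beta_1\ge\sqrt{12}\,|z_0|/2$. Hence $p_0\ge\sqrt{12}(1+|v_0|)$. With $p_1\ge p_0/2$ and~\eqref{eq:stage}, this gives
\[
J\ge18(1+v_0)^2+18(1+|v_0|)^2\ge36(1+v_0^2).
\]
The point $v_0=z_0=\beta_0=0$, $\beta_1=\sigma$ costs $36+O(\epsilon)$, so the optimal $v_0$ tends to zero with $\epsilon$. For any positive tolerance and small $\epsilon$, \cite[Alg.~1]{BC26} therefore stops after one iteration, and $x_1\to1$ as $\epsilon\to0$. If the $\alpha_i$ were independent of $\epsilon$, \eqref{eq:isps} would force $x_1\to0$.

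(ii) \emph{The shifted instance can be infeasible.} Replace $\mathcal S$ in (i) by $[-\epsilon/2,\epsilon/2]$. The initial problem is still feasible. The shifted instance requires $x_1-1\in\mathcal S$, which fails for at least one of $w_0=\pm\epsilon$.

(iii) \emph{The correction must be kept.} With the guess $v^0_0=\frac94$, the initial problem is feasible with $v_0=-\frac14$. Suppose that the error bounds supplied in the second iteration and its line search are valid but too loose for feasibility. Reverting to the nominal input alone then applies $u_0=\frac94\notin\U$.
\end{example}

\begin{example}\label{ex:plane}
The factor $\gamma^2$ in Proposition~\ref{prop:feas} cannot be omitted. Let $f=\operatorname{diag}(\kappa,\frac14)x$ with $\kappa$ close to 1, so that $\gamma$ is large. Let $Q=I$, $R=1$ and $\W=\{0\}\times[-\frac34,\frac34]$, and take all constraint sets sufficiently large. An optimal design is $K=0$, $V=\operatorname{diag}((1-\kappa^2)^{-1},\frac43)$, $\sigma=1$. It gives $\lambda_0=\kappa^2$ and $\hat\sigma=\gamma$, and the hypotheses of Proposition~\ref{prop:feas} hold.

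Take $v^0_0=0$ and $x_0=x^0_0$ on the first axis with $\|x_0\|_V=\gamma$. The point $v_0=0$, $z_0=0$, $\beta_0=0$, $\beta_1=1$ shows that the optimal cost satisfies $J_0\le\gamma^2(\gamma+\sqrt2)^2+O(\gamma^2)$. After the disturbance $w_0=(0,\frac34)$, every feasible point of the shifted instance has $\|z_0\|_V+\beta_0\ge\sqrt3/2$ and
\[
p_1\ge\kappa^3\gamma+\tfrac14\kappa\|z_0\|_V+(\kappa^4\beta_0^2+\kappa^2+1)^{\frac12}.
\]
One of $\|z_0\|_V$ and $\beta_0$ is at least $\sqrt3/4$, and $\kappa^3\gamma=\gamma-O(1/\gamma)$. Hence $p_1\ge\gamma+\sqrt2+\frac1{20}$ for large $\gamma$. It follows that $J\ge\gamma^2p_1^2\ge J_0+\gamma^3/10-O(\gamma^2)$, which exceeds $J_0+\hat\sigma^2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Provided the last solution is retained when no new one is found, the closed loop guarantees of~\cite{BC26} follow from tube containment, an invariant ellipsoid and a scalar recursion. Recursive feasibility is not required. The ISpS gains depend on the problem data, and an additional cost constraint, if initially feasible, makes them independent of the disturbance scale. We have not determined whether uniform gains hold without that constraint when the transient term is also allowed to depend on the initial guess.

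\end{document}
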